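# Bayesian Optimization with Cost-Varying Variable Subsets without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with cost-varying variable subsets (BOCVS), a learner pays to set some of $d$ input variables, and the others are drawn at random. Existing guarantees grow with the number $m$ of control sets and with a $d$-dimensional information gain, so they become vacuous when there are many variables to choose from. We show that the difficulty is governed by the number of variables controlled at once. Suppose that each control set has at most $k$ variables, that the input distributions satisfy a coverage condition, and that the objective is bounded and $\nu$-smooth in each variable separately. Then quality regret
$$T^{\frac{\nu+k}{2\nu+k}}(\log d)^{\frac{\nu}{2\nu+k}}$$
is attainable up to powers of $\log T$, and we prove a matching lower bound. No sparsity or additivity is assumed, and the input distributions need not be known. If the required quality and the costs are known, the same rate is attained with zero cost regret. Unknown random costs add a term of order $\sqrt{mT}$. The main tool is an online design that estimates the value of every partial query in an arbitrary list while playing a number of them that does not depend on $d$ or $m$.

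## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function through noisy evaluations. Its standard form sets every input in every experiment. Often, however, an input can be left to vary naturally, and fixing it has a price. Tay et al. (2023) formalized this as BOCVS, building on the partially specified queries of Hayashi, Honda and Kashima (2022). Hoang, Nguyen and Tran (2025) allowed unknown costs and asked for the cheapest control set of acceptable quality. They measured performance by a quality regret and a cost regret.

As an example, consider a production line that records a thousand process variables and can afford to regulate three of them. Output may depend on all thousand, and there are more than $10^8$ control sets. The operator cannot learn the response surface, or even try each control set once. Can the operator still do almost as well as someone who was told which three variables to regulate?

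The existing analyses leave this open for three reasons. First, they pay for the control sets one at a time: the algorithm of Hoang et al. explores each of them before it exploits any. Second, they measure uncertainty about the whole $d$-dimensional function. Even for the squared exponential kernel, the information gain bound $(\log T)^{d+1}$ exceeds $T$ once $d\ge\log T$. Third, the usual way to share data between interventions is importance weighting. It does not apply directly, because fixing different continuous variables produces mutually singular distributions.

We answer the question affirmatively. Our contributions are as follows.

- We prove that competing with all control sets of size at most $k$ incurs the quality regret of a single $k$-dimensional problem, up to logarithmic factors (Theorem 1). This holds for every order of smoothness, including the Matérn and squared exponential classes.
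- We construct an online design that evaluates any list of partial queries by playing few of them (Lemma 2). Each estimate uses only the current and earlier queries, so cheap experiments can stand in for expensive ones.
- For a known quality requirement and known costs, we obtain zero cost regret. The quality regret is then unaffected by control sets that cost more than the optimal one, even the full set (Theorem 3).
- For finite smoothness, we prove a lower bound that matches in the horizon, the dimension and the coverage, up to powers of $\log T$ (Theorem 4).

## 2 Preliminaries

### 2.1 Kernels and smoothness

A *section* of $f:[0,1]^d\to[0,1]$ is its restriction to a line parallel to a coordinate axis. Fix $\nu\in(0,\infty]$ and $B\ge1$.

**Assumption 1.** If $\nu<\infty$, then on every closed interval $J$, every section is uniformly within $B|J|^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$. If $\nu=\infty$, then for every $D\ge0$, every section is uniformly within $B2^{-D}$ of a polynomial of degree at most $D$.

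The usual hypothesis in BO is a bound on the norm of $f$ in a reproducing kernel Hilbert space (RKHS). It implies Assumption 1 for the Matérn-$\nu$ kernel, and with $\nu=\infty$ for the squared exponential kernel. The resulting $B$ does not depend on $d$ (Lemma 5). Assumption 1 is much weaker than an RKHS bound, since it allows interactions of every order among the variables.

### 2.2 Multi-armed bandits

We use two standard facts about $m\ge2$ arms with independent costs in $[0,1]$. The lower confidence bound rule has regret $O(\sqrt{mT\log(mT/\delta)})$ with probability $1-\delta$ (Slivkins 2019, Chapter 1). For $m\le T$, every rule has worst-case expected regret $\Omega(\sqrt{mT})$ (Auer et al. 2002).

## 3 Problem Definition

The learner has a family $\mathcal I$ of $m$ subsets of $[d]$, each of size at most $k$, where $1\le k\le d$. A partial query, or *arm*, is a pair $a=(I_a,z_a)$ with $I_a\in\mathcal I$ and $z_a\in[0,1]^{I_a}$. Write $x[a]$ for $x$ with its coordinates in $I_a$ replaced by $z_a$.

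When $a$ is played, a fresh $X\sim P_1\otimes\dots\otimes P_d$ is drawn. The learner observes $X[a]$ and $y=f(X[a])+\xi$, and pays an observed cost in $[0,1]$. The noise is i.i.d., with mean zero and variance at most one. The law of the cost depends only on $I_a$ and has mean $c_{I_a}$. Inputs, noise and costs are independent. Put
$$\mu_a=\mathbb E f(X[a]),\qquad \mu^+=\max_a\mu_a .$$

**Assumption 2.** The learner is given $\omega\ge1$ and a set $\mathcal E\subseteq[d]$ with $|\mathcal E|\le\omega$ such that $P_\ell(J)\ge|J|/\omega$ for all $\ell\notin\mathcal E$ and all intervals $J\subseteq[0,1]$.

The learner also knows $\nu$, $B$ and the horizon $T\ge4$. It does not know the $P_\ell$.

A control set is *acceptable* if one of its arms has $\mu_a\ge\bar\mu$. We consider two choices of $\bar\mu$:

- the *relative level* $\bar\mu=(1-\alpha)\mu^+$ of Hoang et al., with known $\alpha\in[0,1)$;
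- a *known level* $\bar\mu\le\mu^+$.

Let $c^*$ be the least cost of an acceptable set. The quality and cost regrets are
$$R_T^f=\sum_{t=1}^T(\bar\mu-\mu_{a_t})_+,\qquad R_T^c=\sum_{t=1}^T(c_{I_{a_t}}-c^*)_+ .$$

**Discussion.** Hoang et al. define quality regret without the positive part. Our upper bounds imply theirs is bounded too, and our lower bound is proved for their version. At $\alpha=0$, $R_T^f$ is the regret of Hayashi et al., and it dominates the cost-weighted regret of Tay et al.

Assumption 2 holds with constant $\omega$ when the densities are bounded below, as for the truncated normal inputs in the experiments of Hoang et al. It holds for every product distribution with $\omega=d$ and $\mathcal E=[d]$.

## 4 Method

The central subroutine receives arms one at a time and estimates each value to accuracy $\varepsilon$. It plays an arm only if earlier arms cannot predict it.

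The prediction rests on the following idea. By smoothness, an arm that fixes $X_\ell=z$ can represent the natural draws in which $X_\ell$ is near $z$. A group of arms that fix well-spread variables and values can therefore represent the whole natural distribution, although only to constant accuracy. Groups on disjoint variables have independent errors, so each can correct the error left by the previous ones. After $r$ groups, the error is of order $2^{-r}$.

**Parameters.** For $\eta\in\{\frac12,\frac14,\dots\}$ let
$$(A,q)=\begin{cases}\big(\lceil(B/\eta)^{1/\nu}\rceil,\ \lfloor\nu\rfloor+1\big),&\nu<\infty,\\ \big(1,\ 1+\lceil\log_2(B/\eta)\rceil\big),&\nu=\infty.\end{cases}$$
Partition $[0,1]$ into $A$ equal intervals, called *cells*. On each closed cell, every section is within $\eta$ of a polynomial of degree less than $q$. Set
$$p=q^k,\quad \Lambda=64q^5,\quad \Gamma=2p\log(2p/\eta^2),\quad r=\log_2(1/\eta),$$
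$$K=1000\,kp\Gamma\Lambda r^2,\quad \kappa=K\omega A,\quad \tau_s=\kappa^{s-k}/K\quad(0\le s\le k).$$
Given $\varepsilon$ and $\delta$, take the largest $\eta$ such that
$$\eta K\le1\quad\text{and}\quad129\,kp\Gamma\Lambda^{2k}\eta\le\varepsilon.\tag{1}$$
Put $N_0=\eta^{-2}$ and $N_1=\lceil4\log(8dAq^2/\delta)\rceil$.

**Cores and balanced families.** In each closed cell, choose $q$ nodes maximizing the absolute Vandermonde determinant. Their Lagrange polynomials $Q_1,\dots,Q_q$ satisfy $|Q_i|\le1$ on the cell and $\sum_iQ_i=1$.

The *pattern* of an arm is $\pi_a=\{(\ell,\text{cell of }z_{a,\ell}):\ell\in I_a\}$. A *core* of $a$ is a subset $S\subseteq\pi_a$ containing all pairs of $\pi_a$ with $\ell\in\mathcal E$. The variables of $I_a$ that do not appear in $S$ form the *petal* $Y_a$.

For a core of size $s$, let $\psi_a\in\mathbb R^{q^s}$ be the tensor product of the vectors $(Q_i(z_{a,\ell}))_{i\le q}$ over the core variables. If $s=0$, let $\psi_a=1$. For a family $G$ of arms that all have $S$ as a core, define
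$$V_G=\frac{\eta^2}{\tau_s}\mathrm{Id}+\sum_{b\in G}\psi_b\psi_b^\top .$$
Call $G$ *$S$-balanced* if it is nonempty and every $b\in G$ has leverage $\psi_b^\top V_G^{-1}\psi_b\le\tau_s$.

> **Algorithm 1: online valuation with parameters $(k,\varepsilon,\delta)$**
>
> Start with an empty design $\mathcal D$. Let $\mathcal D_S$ denote its members that have $S$ as a core. When an arm $a$ arrives:
>
> 1. If $a$ has a core $S$ and there is an $S$-balanced $G$ with $a\in G\subseteq\mathcal D_S\cup\{a\}$, return the prediction defined below. Play nothing.
> 2. Otherwise add $a$ to $\mathcal D$. Play it $N_0N_1$ times for *calibration*, and then in $N_1$ *blocks* of $N_0$ plays. Return the median of the block means.

**The prediction.** Fix $S$ and $G$ from step 1. For each petal variable $\ell$ of a member of $G$, let $\hat P_\ell$ be the empirical law of $X_\ell$ in the calibration plays that left it uncontrolled. In each cell, fix intervals $J_1,\dots,J_q$ of length $1/(4q^3A)$, with node $i$ in the closure of $J_i$. For $z$ in that cell, define
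$$w_{\ell,z}=\sum_{i=1}^q\lambda_i\frac{\mathbf 1_{J_i}}{\hat P_\ell(J_i)},\qquad\text{where $\lambda$ solves }\hat P_\ell(w_{\ell,z}Q_i)=Q_i(z)\text{ for all }i.$$
Use zero if this is undefined. Let $w_b(x)=\prod_{\ell\in Y_b}w_{\ell,z_{b,\ell}}(x_\ell)$, and put
$$v_b=V_G^{-1/2}\psi_b,\qquad M=\frac{\eta^2}{\tau_s}V_G^{-1},\qquad G'=\{b\in G\setminus\{a\}:Y_b\cap Y_a=\emptyset\}.$$

For each block, draw an independent uniform coloring $\chi:[d]\to[r]$. For $j=1,\dots,r$ define
$$\theta_{b,j}=r^{|Y_b|}\mathbf 1\{\chi\equiv j\text{ on }Y_b\},\qquad W_j(x)=M+\sum_{b\in G'}\theta_{b,j}w_b(x)v_bv_b^\top,$$
$$u_0=v_a,\qquad u_j=(\mathrm{Id}-W_j)u_{j-1},\qquad \varphi_b=w_a\sum_{j=1}^r\theta_{b,j}\langle v_b,u_{j-1}\rangle .$$
One observation $(x_b,y_b)$ from each $b\in G'$ gives the statistic
$$Z=\sum_{b\in G'}\varphi_b(x_b)\,y_b .$$
Average the $N_0$ copies of $Z$ in each block. The prediction is the median of these $N_1$ averages.

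**Optimization.** Lemma 6 supplies a finite grid $\mathcal A$ of arms that attains the best value of each control set to within $1/T$. Fix an order on it, and let $\mathcal A_j$ consist of the grid arms with $|I_a|=j$. Put $H=\lfloor\log_2T\rfloor$ and $\varepsilon_h=2^{-h}$. Both algorithms below halt after $T$ plays.

> **Algorithm 2: relative level, exploration length $n\le T$**
>
> *Exploration.* Set $\mathcal A^{(1)}=\mathcal A$. For $h=1,\dots,H$, stopping once $n$ plays have been made:
>
> 1. Feed $\mathcal A^{(h)}$ to a new copy of Algorithm 1 with parameters $(k,\varepsilon_h,\delta/(2H|\mathcal A|))$.
> 2. Let $\mathcal A^{(h+1)}$ consist of those arms with $\hat\mu_a\ge(1-\alpha)\max_b\hat\mu_b-3\varepsilon_h$.
>
> *Exploitation.* Keep one surviving arm from each control set that has one. Run the lower confidence bound rule on their costs. If costs are known, play the cheapest.

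For a known level, we use lower bounds $\underline c_{I,h}$ on the costs. If costs are known, $\underline c_{I,h}=c_I$. Otherwise
$$\underline c_{I,0}=0,\qquad \underline c_{I,h}=\max\{\underline c_{I,h-1},\ \hat c_{I,h}-\varepsilon_h\},$$
where $\hat c_{I,h}$ is the average of $\lceil4^h\log(4mH/\delta)\rceil$ dedicated cost observations.

> **Algorithm 3: known level**
>
> For each size $j$ and each $h\in[H]$, keep a copy of Algorithm 1 with parameters $(\max\{j,1\},\varepsilon_h,\delta/(2(k+1)H|\mathcal A_j|))$. Put $(a,0)$ in a queue for every $a\in\mathcal A$. Repeat:
>
> 1. Remove the pair $(a,h)$ whose key $(\underline c_{I_a,h},h,a)$ is lexicographically smallest. If $h=H$, play $a$ until the end.
> 2. Feed $a$ to copy $(|I_a|,h+1)$ and obtain $\hat\mu_a$. If $\underline c_{I_a,h+1}$ is not yet available, obtain it by playing $a$.
> 3. If $\hat\mu_a\ge\bar\mu-2\varepsilon_{h+1}$, insert $(a,h+1)$.
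>
> If the queue becomes empty, play arbitrarily.

## 5 Main theorem

Let $\delta\in(0,1)$, and write
$$\rho=\rho_k=\frac{\nu}{2\nu+k},\qquad L=\log(dT/\delta),$$
with $\rho=1/2$ when $\nu=\infty$. The letter $C$ denotes constants depending only on $(k,\nu,B)$. The notation $\tilde O$ hides a factor $C\log^CT$. It hides no dependence on $d$, $m$ or $\omega$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\alpha\in[0,1)$ and $1\le n\le T$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$R_T^f=\tilde O\!\left(T\Big(\frac{\omega^kL}{n}\Big)^{\rho}\right),\qquad R_T^c\le n+C\sqrt{mTL}.$$
*If costs are known, then $R_T^c\le n$.*

For constant $\omega$ and $n=T$, the quality regret is
$$\tilde O\Big(T^{\frac{\nu+k}{2\nu+k}}L^{\frac{\nu}{2\nu+k}}\Big)\ \text{ for Matérn-}\nu,\qquad \tilde O\big(\sqrt{TL}\big)\ \text{ for the squared exponential kernel.}$$
Apart from logarithms, these are the rates for one known control set of size $k$. They remain sublinear when $m$ is superpolynomial in $T$. The choice $n=\lceil T^{1/(1+\rho)}\rceil$ makes both regrets sublinear in $T$ for every $\nu>0$.

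Theorem 1 rests on the following property of the design.

**Lemma 2.** *Let $\varepsilon\le1/2$. Under Assumptions 1 and 2, feed Algorithm 1 any fixed list of distinct arms, each controlling at most $k$ variables. However long the list is,*
$$|\mathcal D|\le C\omega^k\varepsilon^{-k/\nu}\log^C(2/\varepsilon),$$
*and the number of plays is at most*
$$C\omega^k\varepsilon^{-1/\rho}\log^C(2/\varepsilon)\log(2d/\delta).$$
*Each returned estimate satisfies $|\hat\mu_a-\mu_a|\le\varepsilon$ with probability at least $1-\delta$.*

The design plays only arms from the list, which controls quality regret. It also never looks ahead in the list, which controls cost regret when the level is known.

**Theorem 3.** *Under Assumptions 1 and 2, with a known level, Algorithm 3 has the following guarantees with probability at least $1-\delta$.*

*(a) If costs are unknown, then*
$$R_T^f+R_T^c=\tilde O\big(T^{1-\rho}(\omega^kL)^\rho\big)+C\sqrt{mTL}.$$

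*(b) If costs are known, let $k_*\ge1$ bound the sizes of the control sets with $c_I\le c^*$. Then*
$$R_T^c=0,\qquad R_T^f=\tilde O\big(T^{1-\rho_{k_*}}(\omega^{k_*}L)^{\rho_{k_*}}\big).$$
*The constants in (b) depend only on $(k_*,\nu,B)$, and the algorithm is not told $k_*$.*

A term of order $\sqrt{mT}$ is necessary in (a), since a constant $f$ leaves an $m$-armed bandit problem in the costs. The other term is also necessary.

**Theorem 4.** *Let $\nu<\infty$, $\alpha\in[0,1)$, $\omega\ge1$ and $d\ge64k^2\omega$. Let $\mathcal I$ consist of all $k$-subsets of $[d]$, with equal deterministic costs, and let the noise be standard Gaussian. There is a product distribution satisfying Assumption 2 with the following property. For every algorithm, some $f$ satisfying Assumption 1 forces*
$$\sum_{t=1}^T\big((1-\alpha)\mu^+-\mu_{a_t}\big)\ \ge\ c\,T\min\left\{1,\Big(\frac{\omega^k\log(d/\omega)}{T}\Big)^{\rho}\right\}$$
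*with probability at least $1/2$, where $c=c(k,\nu,B,\alpha)>0$. This holds even if the algorithm knows the distribution and $\mu^+$.*

If $\omega\le T$ and $\delta$ is constant, then $L=O(\log(d/\omega)\log T)$. If $\omega>T$, the lower bound is linear. Theorems 1 and 4 therefore determine the minimax quality regret for this family, jointly in $T$, $d$ and $\omega$, up to powers of $\log T$.

This optimality is over the class defined by Assumption 1. A norm bound in one specified $d$-dimensional RKHS defines a smaller class, for which we do not claim optimality.

**Practical Considerations.** Step 1 of Algorithm 1 requires no search over subfamilies. For each of the at most $2^k$ cores, repeatedly delete from $\mathcal D_S\cup\{a\}$ a member whose leverage exceeds $\tau_s$. Leverages only decrease when a family grows, so this never deletes a member of a balanced subfamily. For fixed $(k,\nu,B)$, all three algorithms thus use polynomially many arithmetic operations. The constants and logarithmic powers are large, and we report no experiments.

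## 6 Related work

The closest works are Hayashi et al. (2022), Tay et al. (2023) and Hoang et al. (2025). They model the full objective by a Gaussian process and bound regret through its information gain. Hayashi et al. also treat unknown input distributions.

BOCVS is a special case of causal Bayesian optimization (Aglietti et al. 2020), where Javidian (2026) shares information across interventions through a finite-rank kernel. For binary variables, Lattimore, Lattimore and Reid (2016) showed that observing uncontrolled variables can make simple regret nearly independent of the number of interventions. Our parameter $\omega$ is modeled on their count of rarely observed values.

Importance weighting underlies the results of Sen et al. (2017), Krishnamurthy et al. (2020) and Eldowa et al. (2024). Suppose that the densities are known and bounded below, and that the smoothness is low, say $\nu\le1$. One can then randomize the controlled values within small cells and apply these methods. This already gives the rate of Theorem 1 for $\alpha=0$ and $n=T$. However, randomizing over width $w$ loses order $w^2$ at a nondegenerate maximum, no matter how smooth $f$ is. That argument therefore does not give the rates for $\nu>2$ or for the squared exponential kernel.

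Tyagi and Gärtner (2013) obtain a rate of the same form for $\nu\le1$, assuming that $f$ depends on only $k$ variables. Here $f$ may depend on all of them. Local polynomial methods for a single Hölder bandit appear in Liu, Wang and Singh (2021).

The two regrets and the explore-then-commit structure come from bandits with cost subsidy (Sinha et al. 2021). Known levels and testing in order of cost were studied for finitely many unrelated arms by Juneja, Joe-Wong and Yağan (2025, 2026).

The proofs borrow several devices. Cores with spread petals come from the sunflower literature (Alweiss et al. 2021). Deleting points of high leverage follows Dunagan and Vempala (2004), and the random coloring follows Alon, Yuster and Zwick (1995). The recursion for $u_j$ is a version of the golfing scheme of Gross (2011), with disjoint sets of variables in place of independent batches. Separating accuracy levels to preserve independence goes back to Auer (2002).

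## 7 Conclusion

When uncontrolled variables are independent, observed and well covered, choosing which $k$ variables to control adds only logarithmic factors to the quality regret. This holds for every order of smoothness, even though the objective itself cannot be learned. With known costs and a known quality requirement, it is achieved without ever choosing a control set more expensive than the optimal one.

## A Theoretical Proof

### A.1 Lemmas

**Lemma 5.** *Let $f$ have norm at most $B_0$ in the RKHS of a unit-variance Matérn-$\nu$ or squared exponential kernel whose lengthscales are all at least $l_0$. Then Assumption 1 holds with $B$ depending only on $(B_0,l_0,\nu)$.*

*Proof.* Restriction to a line does not increase the RKHS norm. A section therefore has the form $\int e^{iu\xi}g(\xi)\,\sigma(d\xi)$ with $\|g\|_{L^2(\sigma)}\le B_0$, where $\sigma$ is the spectral measure of the one-dimensional kernel.

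In the Matérn case, $\sigma$ has density at most $C_\nu l_0^{-2\nu}|\xi|^{-2\nu-1}$. On $J$, replace $e^{iu\xi}$ by its Taylor polynomial of degree $D=\lfloor\nu\rfloor$ when $|\xi||J|\le1$, and by zero otherwise. Take real parts. Since $D+1>\nu$, the error is at most
$$B_0\Big(\int\min\{1,|\xi||J|\}^{2D+2}\,d\sigma\Big)^{1/2}\le C'_\nu B_0(|J|/l_0)^\nu .$$

In the squared exponential case, use the Taylor polynomial of degree $D$ for every $\xi$. The error is at most $B_0l_0^{-D-1}\sqrt{(2D+1)!!}/(D+1)!$, which is $O(2^{-D})$. ∎

**Lemma 6.** *Interpolating $f$ at the nodes in $s\le k$ variables, with the other variables fixed, has error at most $2sq^s\eta$. Moreover, $f$ is continuous, and there is a grid $\mathcal A$ that attains the best value of each control set to within $1/T$ and satisfies $\log|\mathcal A_j|\le C(j,\nu,B)\log(dT)$.*

*Proof.* One-dimensional interpolation has sup-norm operator norm at most $q$ and reproduces polynomials of degree less than $q$. Its error on a section is thus at most $(1+q)\eta\le2q\eta$. Telescoping over the $s$ variables gives the first claim.

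Markov's polynomial inequality gives $|Q_i'|\le2q^2A$. Hence, for any section $g$ and any $u,u'$ in one closed cell,
$$|g(u)-g(u')|\le4q\eta+2q^3A|u-u'|.$$
Since $\eta$ is arbitrary, the sections are equicontinuous and $f$ is continuous. For sets of size $j\ge1$, choose the largest $\eta$ with $6q^3\eta\le1/(jT)$, and use spacing $\eta/A$ in each coordinate. ∎

**Lemma 7.** *At all times, $|\mathcal D_S|\le\Gamma/\tau_{|S|}$ for every $S$. Consequently $|\mathcal D|\le2\Gamma K\kappa^k$.*

*Proof.* The family $\mathcal D_S$ has no $S$-balanced subfamily, because the last member of such a subfamily to arrive would not have been added. We can therefore empty $\mathcal D_S$ by repeatedly deleting a member whose current leverage exceeds $\tau=\tau_{|S|}$. By the matrix determinant lemma, each deletion multiplies the determinant by at most $1-\tau\le e^{-\tau}$.

Let $x=\tau|\mathcal D_S|$. The entries of each $\psi_b$ are bounded by one, so the arithmetic-geometric mean inequality gives
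$$x\le\log\frac{\det V_{\mathcal D_S}}{\det V_\emptyset}\le p\log(1+x/\eta^2)\le p\log(2p/\eta^2)+x/2 .$$
Thus $x\le\Gamma$.

Every member of $\mathcal D$ has a core that uses only variables of $\mathcal E$. There are at most $(\omega A)^s$ such cores of size $s$. Hence $|\mathcal D|\le\sum_s(\omega A)^s\Gamma K\kappa^{k-s}\le2\Gamma K\kappa^k$. ∎

For the remaining lemmas, fix an arm $a$ predicted from $(S,G)$, and put $s=|S|$ and $\tau=\tau_s\le1/K$. The design and the pair $(S,G)$ depend only on the list. By construction,
$$|v_b|^2\le\tau,\qquad M+\sum_{b\in G}v_bv_b^\top=\mathrm{Id},\qquad\sum_{b\in G}|v_b|^2\le p.\tag{2}$$
If $U\subseteq\pi_b\setminus S$, then $S\cup U$ is also a core of $b$. Lemma 7 therefore gives, for every $U$ disjoint from $S$,
$$\#\{b\in G\setminus\{a\}:U\subseteq\pi_b\}\le\Gamma\kappa^{-|U|}/\tau.\tag{3}$$
Summing over the $A$ cells gives, for every variable $\ell$,
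$$\#\{b\in G\setminus\{a\}:\ell\in Y_b\}\le\Gamma/(K\tau).\tag{4}$$

**Lemma 8.** *With probability at least $1-\delta/2$ over the calibration plays, the following holds for every petal variable $\ell$ and every $z$. The function $w=w_{\ell,z}$ vanishes outside the cell of $z$, and*
$$P_\ell|w|\le\Lambda,\qquad P_\ell w^2\le\Lambda\omega A,\qquad|P_\ell(wg)-g(z)|\le\Lambda\eta\tag{5}$$
*for every section $g$ and for $g\equiv1$.*

*Proof.* The entries of each $\psi_b$ sum to one. By Cauchy–Schwarz,
$$1\le(\psi_a^\top V_G^{-1}\psi_a)(\mathbf 1^\top V_G\mathbf 1)\le p\eta^2+\tau|G|.$$
Thus $|G|\ge1/(2\tau)$. If a petal variable $\ell$ exists, then $s<k$. By (4), the number of design arms that leave $\ell$ uncontrolled is at least
$$\frac1{2\tau}-1-\frac{\Gamma}{K\tau}\ge\frac1{4\tau}\ge\frac{K\kappa}{4}\ge12q^3\omega A .$$
Each of them supplies $N_0N_1$ samples of $X_\ell$. Since $\ell\notin\mathcal E$, we also have $P_\ell(J_i)\ge1/(4q^3\omega A)$.

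For $\phi\in\{1,Q_1,\dots,Q_q\}$, consider the event
$$|(\hat P_\ell-P_\ell)(\phi\mathbf 1_{J_i})|\le\eta P_\ell(J_i).\tag{6}$$
With $n'$ samples, Bernstein's inequality bounds its failure probability by $2\exp(-n'\eta^2P_\ell(J_i)/3)\le2e^{-N_1}$. There are at most $2dAq^2$ such events, so all hold with probability at least $1-\delta/2$. Assume that they do. In particular, $\hat P_\ell(J_i)\ge P_\ell(J_i)/2$.

Since $|Q_i'|\le2q^2A$, we have $|Q_i-\mathbf 1\{i=i'\}|\le1/(2q)$ on $J_{i'}$. The matrix of the linear system defining $\lambda$ is therefore within $1/2$ of the identity in the $\ell_1$ operator norm. It is invertible, and $\|\lambda\|_1\le2q$. The triangle inequality and (6) give
$$P_\ell|w|\le4q,\qquad P_\ell w^2\le\frac{16q^2}{\min_iP_\ell(J_i)}\le64q^5\omega A,\qquad|P_\ell(wQ_i)-Q_i(z)|\le4q\eta .$$
Finally, $g$ is within $2q\eta$ of its interpolant, whose $q$ coefficients lie in $[0,1]$. Hence $|P_\ell(wg)-g(z)|\le(8q^2+4q^2+2q)\eta\le\Lambda\eta$. ∎

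From now on, condition on calibration data for which Lemma 8 holds.

**Lemma 9.** *With probability at least $0.9$, the coloring satisfies*
$$\mathbb E_X\|\mathrm{Id}-W_j(X)\|_F^2\le\tfrac14\ \text{ for all }j,\qquad\sum_{j=1}^r2^{-j}\sum_{b\in G'}\theta_{b,j}\le20\Gamma/\tau.\tag{7}$$

*Proof.* Fix $j$ and take expectations over both $\chi$ and $X$. Write
$$\zeta_b=\theta_{b,j}w_b(X)=\prod_{\ell\in Y_b}r\mathbf 1\{\chi(\ell)=j\}\,w_{\ell,z_{b,\ell}}(X_\ell).$$
Factors with different $\ell$ are independent, and each has mean within $\Lambda\eta$ of one. Thus $\mathbb E\zeta_b>0$ and $|\mathbb E\zeta_b-1|\le2k\Lambda\eta$. By (4), $|G\setminus G'|\le1+k\Gamma/(K\tau)$. With (1) and (2), this gives
$$\|\mathrm{Id}-\mathbb EW_j\|_F\le\tau+\frac{k\Gamma}{K}+2kp\Lambda\eta\le\frac1{250r^2}.$$

For $b,b'\in G'$ there are three cases.

- If their petals are disjoint, then $\operatorname{Cov}(\zeta_b,\zeta_{b'})=0$.
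- If they put a shared variable in different cells, then $\zeta_b\zeta_{b'}=0$, so the covariance is negative.
- Otherwise $U=(\pi_b\cap\pi_{b'})\setminus S$ is nonempty and accounts for all shared petal variables. By (5), the covariance is at most $(1+\Lambda\eta)^{2k}(r\Lambda\omega A)^{|U|}\le3(r\Lambda\omega A)^{|U|}$.

Using (2) and (3), we obtain
$$\begin{aligned}
\mathbb E\|W_j-\mathbb EW_j\|_F^2&=\sum_{b,b'\in G'}\langle v_b,v_{b'}\rangle^2\operatorname{Cov}(\zeta_b,\zeta_{b'})\\
&\le3\sum_{b\in G'}\tau|v_b|^2\sum_{\emptyset\ne U\subseteq\pi_b\setminus S}\frac{\Gamma}{\tau}\Big(\frac{r\Lambda\omega A}{\kappa}\Big)^{|U|}\\
&\le3p\Gamma\big((1+r\Lambda/K)^k-1\big)\le\frac{6kp\Gamma\Lambda r}{K}=\frac{6}{1000r}.
\end{aligned}$$
Hence $\mathbb E\|\mathrm{Id}-W_j\|_F^2\le1/(80r)$. By Markov's inequality and a union bound over $j$, the first condition in (7) fails with probability at most $1/20$.

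Since $\mathbb E\theta_{b,j}=1$ and $|G'|\le\Gamma/\tau$, the second condition also fails with probability at most $1/20$. ∎

**Lemma 10.** *For a fixed coloring satisfying (7),*
$$|\mathbb EZ-\mu_a|\le128\,kp\Gamma\Lambda^{2k}\eta,\qquad\operatorname{Var}Z\le1/100.$$

*Proof.* **Independence.** The matrix $W_j$ depends only on petal variables of $G'$ that have color $j$. So $W_1,\dots,W_r,w_a$ are independent, and (7) gives
$$\mathbb E|u_j|^2\le4^{-j}\tau.\tag{8}$$
Let $g_{b,j}=\theta_{b,j}w_a\langle v_b,u_{j-1}\rangle$ for $b\in G'$. If $\theta_{b,j}\ne0$, all of $Y_b$ has color $j$, whereas $u_{j-1}$ involves only smaller colors. Also $Y_a\cap Y_b=\emptyset$, and no weight involves a core variable. Thus $g_{b,j}$ does not depend on any variable of $I_b$. In particular, $\varphi_b(X[b])=\varphi_b(X)$ and
$$\mathbb EZ=\sum_{b\in G'}\sum_{j=1}^r\mathbb E\big[g_{b,j}(X)f(X[b])\big].\tag{9}$$

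**Replacing controlled values by weights.** Let $F(x)\in[0,1]^{q^s}$ list the values of $f$ when the core variables are set to the nodes of their cells and the other variables agree with $x$. Put $\Phi=V_G^{1/2}F$. For $b\in G$, Lemma 6 shows that $\langle v_b,\Phi(x)\rangle=\langle\psi_b,F(x)\rangle$ is within $2kp\eta\le1$ of the value of $f$ at $x$ with the core variables set as in $b$.

Let $g$ be integrable and not depend on the variables in $Y_b$. Starting from $\mathbb E[g\,f(X[b])]$, use (5) to replace the petal values of $b$ by their weights, one variable at a time. The total error is at most $k\Lambda^k\eta\,\mathbb E|g|$. Interpolating in the core variables adds at most $2kp\Lambda^k\eta\,\mathbb E|g|$. With $\eta'=3kp\Lambda^k\eta$, we get
$$\big|\mathbb E[g\,f(X[b])]-\mathbb E[g\,w_b\langle v_b,\Phi\rangle]\big|\le\eta'\,\mathbb E|g|.\tag{10}$$

Since $|G|\le2\Gamma/\tau$ and $V_G\succeq(\eta^2/\tau)\mathrm{Id}$, we also have the pointwise bounds
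$$|\Phi|^2\le\frac{p\eta^2}{\tau}+4|G|\le\frac{9\Gamma}{\tau},\qquad|M\Phi|\le\eta\sqrt{p/\tau}.\tag{11}$$

**Bias.** The recursion gives $v_a=u_r+\sum_jW_ju_{j-1}$. Therefore
$$w_a\langle v_a,\Phi\rangle=w_a\langle u_r,\Phi\rangle+\sum_jw_a\langle u_{j-1},M\Phi\rangle+\sum_{b,j}g_{b,j}w_b\langle v_b,\Phi\rangle .$$
Take expectations. By (10) with $b=a$ and $g=1$, the left side is within $\eta'$ of $\mu_a$.

Recall that $\mathbb E|w_a|\le\Lambda^k$ and $2^{-r}=\eta$. By (8) and (11), the first two terms on the right contribute at most $3\Lambda^k\sqrt\Gamma\,\eta$ and $2\Lambda^k\sqrt p\,\eta$ in absolute value.

By (9) and (10), the last term differs from $\mathbb EZ$ by at most
$$\eta'\sum_{b,j}\mathbb E|g_{b,j}|\le\eta'\Lambda^k\tau\sum_j2^{1-j}\sum_b\theta_{b,j}\le40\,\Gamma\Lambda^k\eta'.$$
The four errors sum to at most $(3+3+2+120)\,kp\Gamma\Lambda^{2k}\eta$.

**Variance.** By (2), $\sum_b\langle v_b,u\rangle^2\le|u|^2$ for every $u$. Also $\theta_{b,j}\le r^{k-s}$ and $\mathbb Ew_a^2\le(\Lambda\omega A)^{k-s}$. Minkowski's inequality over $j$, together with (8), gives
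$$\sum_{b\in G'}\mathbb E\varphi_b^2\le(r^2\Lambda\omega A)^{k-s}\Big(\sum_j2^{1-j}\sqrt\tau\Big)^2\le4\kappa^{k-s}\tau=\frac4K.$$
The plays are independent and $\mathbb E[y^2\mid X]\le2$. Hence $\operatorname{Var}Z\le8/K\le1/100$. ∎

### A.2 Proof of Theorem 1

We use Lemma 2, which is proved in A.3. Together with Lemma 6, it shows that phase $h$ uses at most $\Psi\varepsilon_h^{-1/\rho}$ plays, where $1\le\Psi=\tilde O(\omega^kL)$. The list for each phase is determined by earlier phases. By a union bound, with probability at least $1-\delta/2$ every estimate in every phase $h$ is accurate to $\varepsilon_h$. Work on this event.

Consider an active grid arm with $\mu_a\ge\bar\mu-1/T$. Its estimate is at least $\bar\mu-2\varepsilon_h$, while $(1-\alpha)\max_b\hat\mu_b\le\bar\mu+\varepsilon_h$. So it is never eliminated. In particular, the best grid arm survives, as does an arm of the cheapest acceptable set.

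It follows that $\max_b\hat\mu_b\ge\mu^+-2\varepsilon_h$. Every survivor of phase $h$ therefore has $\mu_a\ge\bar\mu-6\varepsilon_h$. Hence every arm of $\mathcal A^{(h)}$ has $\bar\mu-\mu_a\le12\varepsilon_h$, which is trivial for $h=1$.

Put $\varepsilon_*=(2\Psi/n)^\rho\ge T^{-1/2}$. Since $1/\rho\ge2$, the phases with $\varepsilon_h\ge\varepsilon_*$ use at most $\frac43\Psi\varepsilon_*^{-1/\rho}<n$ plays in total, so they all finish. Their quality regret is at most
$$12\Psi\sum_{h:\,\varepsilon_h\ge\varepsilon_*}\varepsilon_h^{1-1/\rho}\le24\Psi\varepsilon_*^{1-1/\rho}=12n\varepsilon_* .$$
Every later play contributes at most $12\varepsilon_*$. Thus $R_T^f\le24T\varepsilon_*$.

Exploration contributes at most $n$ to $R_T^c$. During exploitation, the cheapest surviving set costs at most $c^*$. The remaining cost regret is therefore zero when costs are known. Otherwise it is at most the regret of the lower confidence bound rule. Since $\log m\le k\log(d+1)$, this is at most $C\sqrt{mTL}$ with probability at least $1-\delta/2$. ∎

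### A.3 Proof of Lemma 2

Each of $q,p,\Lambda,\Gamma,r,K$ is at most $C\log^C(2/\eta)$. The choice (1) therefore satisfies $\eta\ge\varepsilon/(C\log^C(2/\varepsilon))$. Lemma 7 and $A\le C\eta^{-1/\nu}$ give the bound on $|\mathcal D|$. The number of plays is $2N_0N_1|\mathcal D|$, and $1/\rho=2+k/\nu$, which gives the second bound.

For a predicted arm, condition on the event of Lemma 8. By Lemmas 9 and 10, Chebyshev's inequality and (1), each block average is within $\varepsilon$ of $\mu_a$ with probability at least $0.89$. The blocks are conditionally independent. By Hoeffding's inequality, their median fails with probability at most $e^{-N_1/4}\le\delta/2$.

For an arm added to the design, each block mean is unbiased and has variance at most $2\eta^2$. The same median argument applies. ∎

### A.4 Proof of Theorem 3

**Independence of the lists.** Give each copy of Algorithm 1 its own independent stream of inputs, noise and colorings. Give each pair $(I,h)$ its own stream of costs. Consider the extended run that ignores the horizon and discards pairs $(a,H)$ instead of committing to them. The actual run agrees with it until it commits or halts.

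An inserted pair has a larger key than the pair that produced it. Pairs are therefore removed in increasing order of key. So the list fed to copy $(j,h)$ consists of the arms of $\mathcal A_j$ that passed tests $1,\dots,h-1$, sorted by $(\underline c_{I_a,h-1},a)$.

By induction on $h$, this list depends only on the cost streams and on the streams of copies at levels below $h$. Lemma 2 applies conditionally on those streams. With Hoeffding's inequality for the costs and a union bound, all value and cost estimates at every level $h$ are accurate to $\varepsilon_h$ with probability at least $1-\delta$. Work on this event.

**Regret.** We have $c_I-2\varepsilon_h\le\underline c_{I,h}\le c_I$. The best grid arm of a cheapest acceptable set passes every test, so it is in the queue whenever a pair is selected. Every removed pair $(a,h)$ thus has $\underline c_{I_a,h}\le c^*$, and
$$c_{I_a}-c^*\le2\varepsilon_h,\qquad\bar\mu-\mu_a\le3\varepsilon_h.\tag{12}$$

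The pairs with a given $h<H$ trigger at most $\Psi\varepsilon_h^{-1/\rho}+CmL\varepsilon_h^{-2}$ plays in total, where $1\le\Psi=\tilde O(\omega^kL)$. Put
$$\varepsilon_*=\max\{(\Psi/T)^\rho,\ (mL/T)^{1/2}\}\ge\varepsilon_H .$$
By (12) and a geometric sum, the levels with $\varepsilon_h>\varepsilon_*$ contribute at most
$$C\big(\Psi\varepsilon_*^{1-1/\rho}+mL/\varepsilon_*\big)\le CT\varepsilon_*$$
to $R_T^f+R_T^c$. Every other play contributes at most $5\varepsilon_*$. This proves (a).

If costs are known, every removed pair has $c_{I_a}\le c^*$, so $R_T^c=0$. No plays are spent on estimating costs, and only copies with $j\le k_*$ are used. Their confidence parameters involve $k$ only through $\log(k+1)\le\log(d+1)$. The same calculation, with $k_*$ in place of $k$ and without the term in $m$, proves (b). ∎

### A.5 Proof of Theorem 4

**The instances.** Let every $P_\ell$ have density $2-1/\omega$ on $[0,\frac12)$ and density $1/\omega$ on $[\frac12,1]$. Put
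$$\beta=\frac{4k^2\omega}{d}\le\frac1{16},\qquad A=\left\lceil\max\left\{\frac2{1-\alpha},\Big(\frac{T}{\omega^k\log(1/\beta)}\Big)^{\frac1{2\nu+k}}\right\}\right\rceil .$$
Divide $[\frac12,1]$ into $A$ equal cells, each of probability $\gamma=1/(2\omega A)$.

Let $\vartheta$ consist of a uniformly random $k$-set $I$ and an independent uniform cell for each of its variables. Fix a smooth nonnegative bump with maximum one and support inside $(0,1)$. Let $f_\vartheta$ be $\varepsilon=c_0A^{-\nu}$ times the product of this bump rescaled to the $k$ chosen cells. Then $\mu^+=\varepsilon$ for every $\vartheta$.

On an interval $J$, either the zero polynomial or a Taylor polynomial approximates a section to within
$$C\varepsilon\min\{1,(A|J|)^{\lfloor\nu\rfloor+1}\}\le Cc_0|J|^\nu .$$
So Assumption 1 holds for a small enough $c_0\le1/2$.

**Hitting the bump.** Let $p_t(\vartheta)$ be the probability, given $a_t$, that $X[a_t]$ lies in all $k$ cells of $\vartheta$. Put $e_t(\vartheta)=p_t(\vartheta)\mathbf 1\{I\cap I_{a_t}\ne\emptyset\}$. Then $p_t\le\gamma^k+e_t$, and under $f_\vartheta$ we have $\mu_{a_t}\le\varepsilon p_t$.

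The set $I$ contains a given $s$-set with probability at most $(k/d)^s$. For any fixed arm, it follows that
$$\mathbb E_\vartheta e_t\le\sum_{s=1}^k\binom ks\Big(\frac kd\Big)^sA^{-s}\gamma^{k-s}=\gamma^k\Big[\Big(1+\frac{2k\omega}d\Big)^k-1\Big]\le\beta\gamma^k .$$

Let $\Omega_\vartheta$ be the event that $\sum_{t\le T}e_t(\vartheta)>T\gamma^k$. Let $\mathbb P_\vartheta$ be the law of the run under $f_\vartheta$. Let $\mathbb P_0$ be its law under $f=0$, with the algorithm given the same inputs. Markov's inequality gives $\mathbb E_\vartheta\mathbb P_0(\Omega_\vartheta)\le\beta$.

**Change of measure.** For each $\vartheta$, stop the run as soon as the chosen arm makes $\sum e_t(\vartheta)$ exceed $T\gamma^k$, before that arm's outcome is revealed. The stopped history determines $\Omega_\vartheta$. Over the rounds whose outcomes are revealed, $\sum p_t\le2T\gamma^k$.

By the chain rule, the Kullback–Leibler divergence of the stopped law under $\mathbb P_\vartheta$ from that under $\mathbb P_0$ is at most
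$$\frac{\varepsilon^2}{2}\cdot2T\gamma^k\le c_0^2\,T\omega^{-k}A^{-2\nu-k}\le\tfrac14\log(1/\beta).$$
Write $\bar p=\mathbb E_\vartheta\mathbb P_\vartheta(\Omega_\vartheta)$. Data processing and joint convexity give
$$\bar p\log(1/\beta)-\log2\le\tfrac14\log(1/\beta),$$
so $\bar p\le1/2$. Choose $\vartheta$ with $\mathbb P_\vartheta(\Omega_\vartheta)\le1/2$.

Outside $\Omega_\vartheta$, we have $\sum_tp_t\le2T\gamma^k\le T/A\le(1-\alpha)T/2$. Therefore
$$\sum_{t=1}^T\big((1-\alpha)\mu^+-\mu_{a_t}\big)\ge\tfrac12(1-\alpha)\,c_0\,TA^{-\nu}.$$
Since $d/\omega\ge64k^2$, the quantity $\log(1/\beta)$ is at least a constant multiple of $\log(d/\omega)$, with the constant depending only on $k$. Substituting the value of $A$ completes the proof. ∎
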